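# Input Selection from Separability: One-versus-Rest Information, Concavity, and Optimal Approximation for Discrete Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Input symbol selection asks for the $k$ inputs of a discrete memoryless channel that carry the most information. The efficient methods proposed for this problem have no guarantee relative to the best choice. We determine its approximability. Our tool is the concavity of a random code's expected information. Its gradient is an average of the one-versus-rest information that Yang et al. (2024) used to measure the separability of learned skills. Concavity leads to a deterministic polynomial-time algorithm that loses at most $\gamma=0.5734\ldots$ nats, and at most a fraction $(\gamma+o(1))/\log k$ of the optimum. Achieving any smaller additive constant is NP-hard. We also obtain a $(1-\varepsilon)$-approximation in time $N^{\exp((\gamma+o(1))/\varepsilon)}$ on inputs of size $N$. Under Gap-ETH, the constant $\gamma$ in this running time is optimal as well.

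## 1 Introduction

The capacity of a discrete channel is the maximum of a concave function and can be computed efficiently. A transmitter, however, can often afford only a few of the available symbols. Limiting their number to $k$ makes the problem nonconvex, and exhaustive search becomes too slow as $k$ grows.

Mezghani et al. (2008) asked for the best $k$ equiprobable symbols. They reported finding no efficient algorithm for mutual information, and optimized the cutoff rate and the error rate instead. Schmeink and Zhang (2011) studied numerical methods. Egger et al. (2024), who call the problem long-standing, allowed arbitrary probabilities on the selected symbols. They showed that capacity is not submodular in the input set, and proposed a clustering heuristic. To our knowledge, neither version has had an approximation guarantee or a hardness-of-approximation result.

In this work we settle both versions, using a concave function whose gradient can be expressed by a score from unsupervised reinforcement learning. Yang et al. (2024) judge a single skill $z$ by $I(S;\mathbf 1_z)$, the information that the state gives about whether the skill is $z$ or one of the others. They analyze this score for skills on a common KL "circle". We apply it to a channel input whose companions are drawn at random, and call the result **R**andom-code **SEP**arability (**RSEP**). Throughout,

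$$\gamma=\mathbb E\log(1+\Pi_1)=e^{-1}\sum_{j\ge1}\frac{\log(j+1)}{j!}=0.5734\ldots\text{ nats}\approx0.827\text{ bits},$$

where $\Pi_\lambda$ is a Poisson variable of mean $\lambda$.

The contributions are:

1. We show that equalizing RSEP globally maximizes the expected information of a random code.
2. We give a deterministic algorithm with additive loss at most $\gamma$, and a polynomial-time approximation scheme.
3. We prove matching lower bounds for the additive loss and for the running time of the scheme.

Appendix A summarizes the results, Appendix B answers some likely questions, and Appendices C–F contain the proofs.

## 2 Preliminaries

A channel has finite alphabets $\mathcal X,\mathcal Y$ and rows $W_x=W(\cdot\mid x)$. It is given as a rational matrix of total bit length $N$. An input distribution $P$ has output distribution $PW$ and mutual information $I(P)=\sum_xP(x)D(W_x\|PW)$. Logarithms are natural, and $2\le k\le|\mathcal X|$.

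### 2.1 Input symbol selection

The two versions of the problem have optimal values

$$C_k=\max_{|\operatorname{supp}P|\le k}I(P)\quad\text{(free weights)},\qquad U_k=\max_{|S|=k}I(\mathrm{Unif}(S))\quad\text{(equal weights)}.$$

We write OPT for the value of the version under discussion.

### 2.2 Information geometry of capacity

We use two standard facts. For every output distribution $Q$,

$$\sum_xP(x)D(W_x\|Q)=I(P)+D(PW\|Q).\tag{1}$$

Also, if $P$ maximizes $I$ among distributions on some set of inputs, then its rows lie on a circle (Gallager, 1968, Theorem 4.5.1):

$$D(W_x\|PW)=I(P)\quad\text{for all }x\in\operatorname{supp}P.\tag{2}$$

In (1), take $Q$ to be the mean row of a $k$-set containing $\operatorname{supp}P$. The left side is then at most $kU_k$. Hence

$$U_k\le C_k\le\min\{\log k,\;kU_k\}.\tag{3}$$

## 3 Theoretical results

Informally, we show the following.

1. The best distribution from which to draw $k$ independent inputs can be found by concave maximization.
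2. Such a draw loses at most $\gamma$ against the best selection, and it can be derandomized.
3. On some channels, no efficient algorithm can avoid this loss.

### 3.1 How to score an input before the others are chosen

A *code* is a tuple $(x_1,\dots,x_k)$ of inputs, possibly with repetitions. Let $Z$ be uniform on $\{1,\dots,k\}$, let $Y\sim W_{x_Z}$, and put $F(x_1,\dots,x_k)=I(Y;Z)$. This is the mutual information of the code's empirical distribution, so $0\le F\le C_k$.

When arguments of $F$ are distributions, we draw those entries independently and take the expectation. Set $J(P)=F(P,\dots,P)$.

**Definition 3.1 (Random-code separability).** $\mathrm{RSEP}_P(x)$ is the expected value of $I(Y;\mathbf 1_{Z=1})$ for the code $(x,X_2,\dots,X_k)$, where the $X_i$ are independent with law $P$.

**Theorem 3.1.** *The function $J$ is concave. The difference $F(x,P,\dots,P)-\mathrm{RSEP}_P(x)$ does not depend on $x$, and for all distributions $P,R$,*

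$$J(R)\le J(P)+k\sum_x\big(R(x)-P(x)\big)\,\mathrm{RSEP}_P(x).\tag{4}$$

The proof is in Appendix C. In particular, $P$ maximizes $J$ once the least separable input in its support is as separable as every other input.

### 3.2 How much information a random code loses

**Theorem 3.2.** *Let $P$ have at most $k$ atoms.*

*(a) We have $I(P)-J(P)\le\gamma-1/(200k^2)$.*

*(b) If $P$ satisfies (2) or is uniform on $k$ inputs, then for every $T>e$,*

$$I(P)-J(P)\le\frac{\gamma+T/k}{\log T-1}\,I(P).$$

The proof is in Appendix D. Part (b) is needed for noisy channels, whose optimum may be far below $\gamma$.

### 3.3 Selecting inputs by separability

For free weights, let $\mathcal P$ be the set of all input distributions. For equal weights, let it consist of those with $P(x)\le1/k$ for all $x$. Write $P^x$ for $P$ conditioned to avoid $x$.

**Algorithm 1.** Set $\eta=1/(200k^3)$ and $\alpha=\eta/(4k^2)$. Compute every value of $F$ within $\eta C_k/(8k)$, using Lemma E.1.

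1. Start with $P$ uniform on $\mathcal X$, and repeat the following $\lceil\alpha^{-1}\log(4/\eta)\rceil$ times.
   - Rank the inputs by $\mathrm{RSEP}_P(x)$, or equivalently by $F(x,P,\dots,P)$.
   - Let $R$ be the point mass on the top input (free weights) or uniform on the top $k$ inputs (equal weights).
   - Replace $P$ by $(1-\alpha)P+\alpha R$.
2. For $i=1,\dots,k$, choose $x_i\in\operatorname{supp}P$ to maximize $F(x_1,\dots,x_i,P',\dots,P')$. Here $P'=P$ for free weights and $P'=P^{x_i}$ for equal weights. If $i<k$, replace $P$ by $P'$.
3. Return the empirical distribution of $(x_1,\dots,x_k)$.

**Theorem 3.3.** *For either version, Algorithm 1 runs in deterministic polynomial time. It returns a feasible distribution with mutual information at least*

$$\max\{\mathrm{OPT}-\gamma,\;(1-\varepsilon_k)\,\mathrm{OPT}\},$$

*where*

$$\varepsilon_k=\frac{\gamma+1/\log k}{\log k-\log\log k-1}+\frac1{200k^2}=\frac{\gamma+o(1)}{\log k}.$$

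**Corollary 3.3.1.** *Both versions admit a deterministic $(1-\varepsilon)$-approximation in time $N^{\exp((\gamma+o(1))/\varepsilon)}$, where $o(1)$ refers to $\varepsilon\to0$.*

The proofs are in Appendix E.

### 3.4 Why the constant cannot be improved

Gap-ETH, in its randomized form, asserts that for some $c>0$ no $2^{o(n)}$-time algorithm distinguishes satisfiable $n$-variable 3-CNF formulas from those in which every assignment violates a fraction $c$ of the clauses.

**Theorem 3.4.** *For every fixed $\delta\in(0,\gamma)$, it is NP-hard to distinguish*

$$U_k=C_k=\log k\qquad\text{from}\qquad U_k\le C_k\le\log k-\gamma+\delta.$$

*Under Gap-ETH, this cannot be done in time $f(k)N^{o(k)}$ for any function $f$.*

**Corollary 3.4.1.** *Under Gap-ETH, for any $c<\gamma$ and any function $f$, neither version has an approximation scheme with running time $f(\varepsilon)N^{\exp(c/\varepsilon)}$.*

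The proofs are in Appendix F.

## 4 Related Work

The closest work is Egger et al. (2024). They bound the capacity lost by a given subset in terms of the $\chi^2$-distances from discarded rows to its convex hull. That bound depends on the instance and compares with the full alphabet. Ours holds for every channel and compares with the best $k$ inputs.

Barman and Fawzi (2018) proved that $1-1/e$ is the optimal ratio for maximizing the probability of correct decoding with $k$ codewords. That objective is monotone and submodular. Poisson constants also govern concave coverage (Dudycz et al., 2020; Barman et al., 2021) and convex load costs (Makarychev and Sviridenko, 2018). Our reduction follows Feige (1998) and these coverage papers. Its additional step is a soundness analysis that covers arbitrary input probabilities.

The function $J$ is the InfoNCE bound with the optimal critic (van den Oord et al., 2018; Poole et al., 2019). Directly optimizing the expected result of rounding is the convex rounding idea of Dughmi et al. (2011). The first stage of Algorithm 1 is the method of Frank and Wolfe (1956). For equal weights, the analysis of the second stage uses the sampling rule of Brewer (1975). Integral representations of the logarithm are a known tool in information theory (Merhav and Sason, 2020). The entropy-bias bound of Paninski (2003) gives Theorem 3.2(a) with the larger constant $\log2$.

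## 5 Conclusion

We determined the best additive guarantee for input symbol selection and, under Gap-ETH, the leading constant in the running time of its best approximation scheme. Both equal $\gamma$, for free and for equal weights. Average-cost constraints and quantum outputs are not covered, and are natural next cases.

## A Summary of results

| Quantity | Achieved | Lower bound |
|---|---|---|
| Additive loss in polynomial time | $\gamma$ | Every smaller constant is NP-hard |
| Relative loss in polynomial time | $(\gamma+o(1))/\log k$ | $c/\log k$ is NP-hard for $c<\gamma$ |
| Time for ratio $1-\varepsilon$ | $N^{\exp((\gamma+o(1))/\varepsilon)}$ | $\gamma$ is optimal under Gap-ETH |

## B Frequently asked questions

### B.1 What is taken from Yang et al. (2024)?

We take the one-versus-rest score, and use it to interpret the gradient of $J$. They relate the score to the cost of adapting skills to downstream tasks, and do not study the complexity of selection. Our proofs use none of their theorems.

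### B.2 Why not sample from the capacity-achieving distribution of the whole channel?

Take $k$ noiseless inputs together with an $n$-ary erasure channel on separate outputs, which delivers its input with probability $p$. The capacity-achieving distribution gives the noiseless inputs total mass $k/(k+n^p)$. For large $n$, a sample misses them with high probability and then carries at most $p\log k$ nats. The optimum is $\log k$.

## C Proof for Section 3.1

Put $\varphi(a)=a\log a$, with $\varphi(0)=0$. Then

$$F(x_1,\dots,x_k)=\sum_y\Big[\frac1k\sum_i\varphi\big(W_{x_i}(y)\big)-\varphi\Big(\frac1k\sum_iW_{x_i}(y)\Big)\Big].\tag{5}$$

Each bracket is nonnegative by convexity. For $a\ge0$,

$$\varphi(a)=\int_0^\infty\big(e^{-sa}-1+a(1-e^{-s})\big)\frac{ds}{s^2}.\tag{6}$$

Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/a$ for $a>0$.

**Lemma C.1.** *Let $X,X'$ be random codes such that $\mathbb E\prod_iz(X_i)\le\mathbb E\prod_iz(X_i')$ for every $z:\mathcal X\to(0,\infty)$. Then $\mathbb EF(X)\ge\mathbb EF(X')$.*

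*Proof.* The two polynomials in $z$ agree at $z\equiv1$, so the inequality forces their gradients to agree there. Thus each input occurs equally often in $X$ and $X'$ on average.

Substitute (6) into the last term of (5). All terms that are linear in the occurrence counts cancel. With $z_{y,s}(x)=e^{-sW_x(y)/k}$, we obtain

$$\mathbb EF(X)-\mathbb EF(X')=\sum_y\int_0^\infty\Big(\mathbb E\prod_iz_{y,s}(X'_i)-\mathbb E\prod_iz_{y,s}(X_i)\Big)\frac{ds}{s^2}\ge0.\qquad\square$$

*Proof of Theorem 3.1.* Write $P\cdot z=\sum_xP(x)z(x)$. Let $X$ be i.i.d. from $\theta P+(1-\theta)R$. Let $X'$ be i.i.d. from $P$ with probability $\theta$, and i.i.d. from $R$ otherwise. Since $(P\cdot z)^k$ is convex in $P$, Lemma C.1 applies and shows that $J$ is concave.

For a fixed code, the chain rule gives

$$I(Y;Z)=I(Y;\mathbf 1_{Z=1})+(1-1/k)\,I(Y;Z\mid Z\ne1).$$

The last term does not involve $x_1$. Averaging over $x_2,\dots,x_k$ proves the second claim.

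Finally, $F$ is symmetric and affine in each distribution. So the derivative of $J$ at $P$ in direction $R-P$ is $k\sum_x(R(x)-P(x))F(x,P,\dots,P)$. Concavity gives (4). $\square$

## D Proof for Section 3.2

We first bound the sampling error of the occurrence counts, and then pass that bound through the channel.

For a nonnegative random variable $A$, let $\operatorname{Ent}A=\mathbb E\varphi(A)-\varphi(\mathbb EA)$. This functional is positively homogeneous. It is subadditive by the log-sum inequality. Since $\log a\le a-1$, it satisfies $\operatorname{Ent}A\le\operatorname{Var}(A)/\mathbb EA$.

Put $\ell(\lambda)=\mathbb E\log(1+\Pi_\lambda)$. We use the Poisson identities

$$\mathbb E[\Pi_\lambda f(\Pi_\lambda)]=\lambda\,\mathbb Ef(\Pi_\lambda+1),\qquad\frac d{d\lambda}\mathbb Ef(\Pi_\lambda)=\mathbb E[f(\Pi_\lambda+1)-f(\Pi_\lambda)].\tag{7}$$

### D.1 The occurrence counts

**Lemma D.1.** *Let $P$ have at most $k$ atoms, and let $K_x$ count the occurrences of $x$ in $k$ independent draws from $P$. Then*

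$$\sum_x\operatorname{Ent}K_x\le k\gamma-\frac1{200k}.$$

*Proof.* Let $g(\lambda)=\operatorname{Ent}\Pi_\lambda=\lambda\ell(\lambda)-\lambda\log\lambda$. Then $g(0)=0$ and $g(1)=\gamma$. Jensen's inequality gives $0\le g(\lambda)\le\lambda\log(1+1/\lambda)\le1$. We claim that

$$g(\lambda)\le\gamma+g'(1)(\lambda-1)\quad\text{for all }\lambda\ge0.\tag{8}$$

Write $u=1-e^{-s}$, so that $\mathbb Ee^{-s\Pi_\lambda}=e^{-\lambda u}$. By (6),

$$g''(\lambda)=\int_0^\infty u^2e^{-\lambda u}\frac{ds}{s^2}-\frac1\lambda=\int_0^1\omega(u)e^{-\lambda u}\,du-\int_0^\infty e^{-\lambda u}\,du,$$

where $\omega(u)=\big(\sinh(s/2)/(s/2)\big)^2\ge1$. Therefore

$$e^\lambda g''(\lambda)=\int_0^1(\omega(u)-1)e^{\lambda(1-u)}\,du-\frac1\lambda$$

is increasing in $\lambda$. So $g$ is concave up to some $\lambda_0\in[0,\infty]$ and convex afterwards. Being bounded, it is nonincreasing after $\lambda_0$.

By (7) and the first four terms of the Poisson series,

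$$g'(1)=\mathbb E\log(\Pi_1+2)-1\ge e^{-1}\big(\log12+\tfrac16\log5\big)-1>0,$$

because $\log12+\frac16\log5>2.75>e$. Hence $\lambda_0>1$, and (8) holds up to $\lambda_0$ by concavity. Beyond $\lambda_0$, its right side increases and its left side does not. This proves (8).

Put $\lambda_x=kP(x)$, and sum (8) over a $k$-set containing $\operatorname{supp}P$. This gives $\sum_xg(\lambda_x)\le k\gamma$. By (6) again,

$$g(\lambda_x)-\operatorname{Ent}K_x=\int_0^\infty\Big(e^{-\lambda_xu}-(1-\lambda_xu/k)^k\Big)\frac{ds}{s^2},$$

and the integrand is nonnegative.

Some $x$ has $\lambda_x\ge1$. For this $x$ and $s\in[1/(2\lambda_x),1/\lambda_x]$, the number $w=\lambda_xu$ lies in $[1/4,1]$. Since $(1-w/k)^k\le e^{-w-w^2/(2k)}$, the bracket is at least $e^{-1}(1-e^{-1/(32k)})\ge1/(200k)$ on this interval. The interval has $ds/s^2$-measure $\lambda_x\ge1$, which completes the proof. $\square$

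### D.2 Proof of Theorem 3.2(a)

Let $X_1,\dots,X_k$ be i.i.d. from $P$, with empirical distribution $\hat P$. Put $Q=PW$. Apply (1) to $\hat P$ and take expectations:

$$I(P)-J(P)=\mathbb E\,D(\hat PW\|Q).\tag{9}$$

By data processing, this is at most $\mathbb ED(\hat P\|P)=\frac1k\sum_x\operatorname{Ent}K_x$. Now apply Lemma D.1. $\square$

### D.3 Proof of Theorem 3.2(b)

Restrict to $x\in\operatorname{supp}P$ and $y\in\operatorname{supp}Q$. Put $L_x(y)=W_x(y)/Q(y)$ and $\psi(a)=a\log a-a+1$. Then

$$D_x:=D(W_x\|Q)=\sum_yQ(y)\psi(L_x(y)).$$

Let $\kappa=(T-1)/\psi(T)$, so that $\kappa\le1/(\log T-1)$. The ratio $\psi(a)/(a-1)$ increases by convexity. The ratio $\psi(a)/(a-1)^2=\int_0^1\frac{1-\tau}{1+\tau(a-1)}\,d\tau$ decreases. Therefore

$$a-1\le\kappa\psi(a)\quad(a>T),\qquad(a-1)^2\le T\kappa\psi(a)\quad(0\le a\le T).\tag{10}$$

Split $L_x=A_x+B_x$, where $B_x=(L_x-1)\mathbf 1\{L_x>T\}$. Thus $A_x=L_x$ where $L_x\le T$, and $A_x=1$ elsewhere. By (9) and subadditivity,

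$$I(P)-J(P)\le\sum_yQ(y)\operatorname{Ent}\Big(\frac1k\sum_iB_{X_i}(y)\Big)+\sum_yQ(y)\operatorname{Ent}\Big(\frac1k\sum_iA_{X_i}(y)\Big).\tag{11}$$

**Large likelihood ratios.** We have $\sum_iB_{X_i}=\sum_xK_xB_x$. By subadditivity, homogeneity and (10), the first sum in (11) is at most

$$\frac1k\sum_x\operatorname{Ent}K_x\sum_yQ(y)B_x(y)\le\frac\kappa k\sum_xD_x\operatorname{Ent}K_x.$$

If (2) holds, every $D_x$ equals $I(P)$. If $P$ is uniform on $k$ inputs, all the values $\operatorname{Ent}K_x$ coincide. In both cases, Lemma D.1 bounds the last expression by $\kappa\gamma I(P)$.

**Bounded likelihood ratios.** Fix $y$, and write $A,B,L$ for the values at $X_1$. Let $m=\mathbb EA=1-\mathbb EB$, which lies in $(0,1]$. Since $0\le A\le T$, we have $\operatorname{Var}A\le Tm$. Hence

$$k\operatorname{Ent}\Big(\frac1k\sum_iA_{X_i}\Big)\le\frac{\operatorname{Var}A}m=\operatorname{Var}A+(1-m)\frac{\operatorname{Var}A}m\le\mathbb E(A-1)^2+T\,\mathbb EB.$$

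The last two terms come from the disjoint events $L\le T$ and $L>T$. By (10), their sum is at most $T\kappa\,\mathbb E\psi(L)$. Averaging over $y\sim Q$ bounds the second sum in (11) by $(T/k)\kappa I(P)$.

Adding the two bounds proves the claim. $\square$

## E Proofs for Section 3.3

### E.1 Evaluating the expectations

**Lemma E.1.** *Given rational distributions $P_1,\dots,P_k$ and $\xi>0$, one can compute $F(P_1,\dots,P_k)$ within $\xi C_k$, deterministically and in time polynomial in the input length and $1/\xi$.*

*Proof.* Constant columns of $W$ contribute zero to (5). Consider a column with minimum $a$ and maximum $b>a$. Using the two inputs that attain these values, and $\varphi''\ge1/b$ on $(0,b]$, we get

$$C_k\ge\frac{\varphi(a)+\varphi(b)}2-\varphi\Big(\frac{a+b}2\Big)\ge\frac{(b-a)^2}{8b}.\tag{12}$$

In this column's bracket in (5), we may replace $\varphi(w)$ by $\chi(w)=b\,\psi(w/b)$, since they differ by an affine function. Round the entries down to the grid $a+j(b-a)/M$, where $0\le j\le M$. Each entry, and each mean of entries, stays in $[a,b]$ and moves by at most $(b-a)/M$.

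- If $a\ge b/2$, then $|\chi'|\le2(b-a)/b$ on $[a,b]$. So $\chi$ changes by at most $2(b-a)^2/(bM)$.
- If $a<b/2$, then $b\le4(b-a)^2/b$. As $\chi$ is convex and decreasing on $[0,b]$, it changes by at most $\chi(0)-\chi(b/M)=b(1+\log M)/M$.

By (12), the bracket changes by at most $64(1+\log M)C_k/M$ in both cases. Taking $M$ polynomial in $|\mathcal Y|/\xi$ makes the total change at most $\xi C_k/2$.

After rounding, the mean in each column takes at most $kM+1$ values. Its law can be computed exactly by $k$ convolutions. Finally, (12) gives $C_k\ge2^{-O(N)}$ whenever some column is nonconstant, so polynomially many bits suffice for the logarithms. $\square$

### E.2 Rounding without repetitions

**Lemma E.2.** *Let $\mathbf x$ be a prefix of a code with $m\ge2$ positions unfilled. Suppose that $P(x)\le1/m$ for all $x$. Then some $x\in\operatorname{supp}P$ satisfies*

$$F(\mathbf x,x,P^x,\dots,P^x)\ge F(\mathbf x,P,\dots,P).$$

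*Moreover, for every $x$, all atoms of $P^x$ are at most $1/(m-1)$.*

*Proof.* The last statement follows from $(1/m)/(1-1/m)=1/(m-1)$.

The function $f(u)=u(1-u)^{m-1}$ is increasing and concave on $[0,1/m]$, and decreasing on $[1/m,1]$. So its tangent at any $p\in(0,1/m]$ lies above it on $[0,1]$:

$$\frac{f(u)}{f(p)}\le1+c(p)(u-p),\qquad c(p)=\frac{1-mp}{p(1-p)}\ge0.$$

Define a distribution $q$ on $\operatorname{supp}P$ as follows. If some $P(x)=1/m$, let $q$ be the point mass at that input. Otherwise let $q(x)$ be proportional to $1/c(P(x))$. In either case, $q(x)c(P(x))$ is constant on $\operatorname{supp}P$.

For $z>0$, put $u_x=P(x)z(x)/(P\cdot z)$. Since $\sum_x(u_x-P(x))=0$,

$$\sum_xq(x)\,z(x)\,(P^x\cdot z)^{m-1}=(P\cdot z)^m\sum_xq(x)\frac{f(u_x)}{f(P(x))}\le(P\cdot z)^m.$$

By Lemma C.1, the required inequality holds on average over $x\sim q$. $\square$

### E.3 Proof of Theorem 3.3

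Let $\xi=\eta/(8k)$, $J^*=\max_{P\in\mathcal P}J(P)$ and $\Delta(P)=J^*-J(P)$.

Consider an iteration of the first stage. All iterates lie in $\mathcal P$, and $R$ maximizes $F(R,P,\dots,P)$ over $\mathcal P$ within $2\xi C_k$. By Theorem 3.1,

$$k\big(F(R,P,\dots,P)-J(P)\big)\ge\Delta(P)-2k\xi C_k.$$

Let $P_+=(1-\alpha)P+\alpha R$. Expand $J(P_+)$ and keep the terms with at most one copy of $R$. Since $0\le F\le C_k$,

$$\begin{aligned}J(P_+)&\ge(1-k\alpha)J(P)+k\alpha(1-k\alpha)F(R,P,\dots,P)\\&\ge J(P)+\alpha\big(\Delta(P)-2k\xi C_k\big)-k^2\alpha^2C_k.\end{aligned}$$

Thus $\Delta(P_+)\le(1-\alpha)\Delta(P)+\alpha\eta C_k/2$. Initially $\Delta\le C_k$, so the first stage ends with $\Delta\le3\eta C_k/4$.

At each step of the second stage, some choice does not decrease the current value of $F$. For free weights, and for the last position, this follows by averaging over $P$. Otherwise it follows from Lemma E.2, whose hypothesis is preserved at each step. Evaluation errors cost at most $2k\xi C_k=\eta C_k/4$ in total. With equal weights, each chosen input leaves the support, so the output is feasible.

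Let $P^*$ be an optimal solution. It belongs to $\mathcal P$, so the output has information at least $J(P^*)-\eta C_k$. By (3),

$$\eta C_k\le\frac{\min\{1,\mathrm{OPT}\}}{200k^2}.$$

Theorem 3.2(a) now gives the additive bound. The distribution $P^*$ either satisfies (2) or is uniform on $k$ inputs. So Theorem 3.2(b), with $T=k/\log k>e$, gives the relative bound.

There are polynomially many steps, and the probabilities keep polynomial bit length. Lemma E.1 therefore gives a polynomial running time. $\square$

### E.4 Proof of Corollary 3.3.1

If $\varepsilon_k\le\varepsilon$, run Algorithm 1. Otherwise $k\le\exp((\gamma+o(1))/\varepsilon)$, and we enumerate all $k$-sets. This suffices for equal weights.

For free weights, also enumerate the distributions on each set with denominator $\lceil2k/\varepsilon\rceil$. Rounding the entries of $(1-\varepsilon/2)P^*$ upward shows that one of these distributions dominates it entrywise. As $I$ is concave and nonnegative, that distribution has information at least $(1-\varepsilon/2)C_k$.

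There are $(N/\varepsilon)^{O(k)}$ candidates. By (3) and (12), each can be evaluated within $\varepsilon\,\mathrm{OPT}/4$ in polynomial time. Return the best one. $\square$

## F Proofs for Section 3.4

### F.1 Two ingredients

A *label cover instance* consists of a biregular bipartite graph on $U\cup V$ with $|U|=k$ and right degree $t$, nonempty label sets $\Sigma_u$ and $\Sigma$, and a projection $\pi_{uv}:\Sigma_u\to\Sigma$ for each edge. A labeling assigns $\sigma_u\in\Sigma_u$ to each $u\in U$. It sends the $t$ values $\pi_{uv}(\sigma_u)$ to each $v\in V$.

**Fact F.1** (Feige, 1998; Barman et al., 2021, Proposition 3.2; Manurangsi, 2020, Theorem 9; arXiv numbering). *For all fixed $t\ge2$ and $\beta>0$, it is NP-hard to distinguish the following cases.*

- *YES: under some labeling, every $v$ receives $t$ equal values.*
- *NO: under every labeling, at most a fraction $\beta$ of the vertices $v$ receive two equal values.*

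*Under Gap-ETH, no algorithm distinguishes them in time $f(k)\,n^{o(k)}$, where $n$ is the instance size and $f$ is any function.*

**Lemma F.2.** *We have $0\le\ell'\le1$. The function $\rho(\lambda)=\lambda e^{-\ell(\lambda)}$ is increasing and concave, and $\rho(1)=e^{-\gamma}$.*

*Proof.* By (7), $\ell'(\lambda)=\mathbb E\log\frac{\Pi_\lambda+2}{\Pi_\lambda+1}\in(0,\log2]$. Also $\lambda\ell'(\lambda)=\mathbb E\,a(\Pi_\lambda)$, where $a(0)=0$ and $a(j)=j\log(1+1/j)$. The sequence $a(j)$ increases and stays below $1$. Hence $\rho'=e^{-\ell}(1-\lambda\ell')$ is a product of two positive decreasing functions. $\square$

### F.2 Proof of Theorem 3.4

Choose $t\ge2$ to be a power of two with $2/t+e^{1/t-\gamma}\le e^{\delta-\gamma}$. Put $r=t^2$ and $\beta=t^{-5}$, and take an instance from Fact F.1.

**The channel.** Let $\mathcal H$ be an $r$-wise independent family of maps from $\Sigma$ to $\{1,\dots,t\}$ with uniform marginals. Such a family of polynomial size is obtained from the polynomials of degree less than $r$ over a sufficiently large binary field, followed by a balanced map to $\{1,\dots,t\}$. Number the neighbors $u$ of each $v$ by $i(u,v)\in\{1,\dots,t\}$.

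The inputs are the pairs $x=(u,\sigma)$ with $\sigma\in\Sigma_u$. The output alphabet is $\mathcal Y=V\times\mathcal H$. The row $W_x$ is uniform on

$$\mathcal Y_x=\{(v,h):\ v\text{ is adjacent to }u,\ \ h(\pi_{uv}(\sigma))=i(u,v)\}.$$

Each $u$ is adjacent to a fraction $t/k$ of $V$, so $|\mathcal Y_x|=|\mathcal Y|/k$. The density of $PW$ with respect to the uniform distribution is therefore $G=k\sum_xP(x)\mathbf 1_{\mathcal Y_x}$, and

$$I(P)=\log k-\mathbb E_{v,h}\,\varphi(G(v,h)).\tag{13}$$

The construction takes polynomial time and preserves $k$.

**Completeness.** For a YES labeling, the $k$ sets $\mathcal Y_{(u,\sigma_u)}$ partition $\mathcal Y$. So $U_k=C_k=\log k$.

**Soundness.** Take a NO instance and any $P$ with at most $k$ atoms. Let $n_v$ be the number of atoms $(u,\sigma)$ with $u$ adjacent to $v$, and put $\lambda_v=n_v/t$. Biregularity gives $\mathbb E_v\lambda_v\le1$.

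Call $v$ *good* if $n_v\le r$ and no two of these atoms with different $u$ have the same projection to $v$. By Markov's inequality, $\Pr_v(n_v>r)\le1/t$.

Now label each $u$ independently by a uniformly chosen atom above it, or arbitrarily if it has none. A vertex with $n_v\le r$ that is not good receives two equal values with probability at least $r^{-2}$. Such vertices therefore make up a fraction at most $r^2\beta=1/t$. Thus

$$\Pr_v(v\text{ is not good})\le2/t.\tag{14}$$

Put $m_v=\mathbb E_hG(v,h)$. Set $c_v=e^{1/t}\rho(\lambda_v)$ if $v$ is good, and $c_v=1$ otherwise. We claim that

$$\mathbb E_h\varphi(G(v,h))\ge m_v\log(m_v/c_v),\tag{15}$$

where both sides are zero if $n_v=0$. For a vertex that is not good, this is Jensen's inequality.

For a good vertex with $n_v\ge1$, merge atoms with equal projections. These share the same $u$, so they define the same event in $h$. By $r$-wise independence, $G(v,\cdot)$ has the law of $\sum_{j=1}^{n_v}b_j\zeta_j$. Here the $\zeta_j$ are independent Bernoulli$(1/t)$ variables, and the $b_j$ are nonnegative, some possibly zero.

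The expectation of $\varphi$ of this sum is convex and symmetric in $(b_j)$. So it does not increase when the $b_j$ are replaced by their mean. With $B\sim\mathrm{Bin}(n_v,1/t)$ and $B'\sim\mathrm{Bin}(n_v-1,1/t)$, this gives

$$\mathbb E_h\varphi(G)\ge\mathbb E\varphi(m_vB/\lambda_v)=m_v\big(\log(m_v/\lambda_v)+\mathbb E\log(1+B')\big).$$

We have $\log(1+a)=\int_0^\infty(1-e^{-sa})e^{-s}\,ds/s$. The Laplace transform of $B'$ is at most that of a Poisson variable with the same mean. Hence, by Lemma F.2,

$$\mathbb E\log(1+B')\ge\ell(\lambda_v-1/t)\ge\ell(\lambda_v)-1/t.$$

This proves (15).

Since $\mathbb E_vm_v=1$, the log-sum inequality and (15) give $\mathbb E\varphi(G)\ge-\log\mathbb E_vc_v$. By (14) and Lemma F.2,

$$\mathbb E_vc_v\le\frac2t+e^{1/t}\rho(\mathbb E_v\lambda_v)\le\frac2t+e^{1/t-\gamma}\le e^{\delta-\gamma}.$$

Equation (13) now gives $I(P)\le\log k-\gamma+\delta$. Both assertions follow from Fact F.1. $\square$

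### F.3 Proof of Corollary 3.4.1

Suppose that such a scheme exists, with $c>0$ without loss of generality. Fix $\delta>0$ and constants $c<c_1<c_2<\gamma-\delta$. Instances with bounded $k$ can be decided by the enumeration in Appendix E.4.

On the other instances of Theorem 3.4, run the scheme with a rational $\varepsilon\in[c_1/\log k,\,c_2/\log k]$ that depends only on $k$. In the YES case, its output has information at least $\log k-c_2$. In the NO case, the information is at most $\log k-\gamma+\delta$. Evaluating the output to constant precision separates the cases.

The running time is $f(\varepsilon)N^{O(k^{c/c_1})}$, which has the form $f_1(k)N^{o(k)}$. This contradicts Theorem 3.4. $\square$
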